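# A short proof that Meek's orientation rules are complete

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Meek's theorem that four local rules find every orientation implied by a pattern and consistent background knowledge. Given one admissible directed acyclic graph and an edge which the rules leave undirected, a single sort produces an admissible graph with either prescribed orientation of that edge. The same construction shows that three rules suffice when there is no background knowledge. The proof uses neither join trees nor any theorem about chordal graphs.

## 1 INTRODUCTION

Independence facts seldom determine a causal graph. Verma and Pearl (1990) showed that two directed acyclic graphs (DAGs) entail the same independence facts exactly when they have the same adjacencies and unshielded colliders. Meek (1995) asked which orientations are shared by all the graphs in such a class that respect given background knowledge. His main result (his Theorem 4) is that four local rules find all of them. His Theorem 3 says that three of the rules suffice when there is no background knowledge.

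Meek's argument has eight lemmas. It reduces the question to chordal graphs, represents these by join trees (Beeri et al. 1983), and passes between orders on cliques and orders on vertices. Venkateswaran and Perković (2024) report a gap in his Lemma 6 and prove a more general result, again with join trees.

In this paper I prove both theorems with one explicit construction and three short lemmas. No earlier result is assumed. Section 3.1 identifies the ingredients which were already known.

### 1.1 DEFINITIONS

Graphs are finite, have no loops, and have at most one edge between two vertices. An edge is either an *arrow* $x\to y$ or an *undirected edge* $x-y$. Two vertices are *nonadjacent* if they are distinct and share no edge. A *clique* is a set of pairwise adjacent vertices. The *ancestors* of $v$ are $v$ itself and the vertices with a directed path to $v$.

An *unshielded collider* is a configuration $x\to y\leftarrow z$ with $x$ and $z$ nonadjacent. The *pattern* of a DAG is obtained by making undirected every arrow that belongs to no unshielded collider. A graph $G$ *extends* $H$ if it has the adjacencies of $H$ and contains every arrow of $H$. If $G$ is also a DAG with the same unshielded colliders as $H$, it is a *consistent DAG extension* of $H$.

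*Background knowledge* is a pair $\mathcal K=\langle\mathbf F,\mathbf R\rangle$ of sets of forbidden and required arrows. For a pattern $\Pi$, let $\mathcal E(\Pi,\mathcal K)$ be the set of DAGs with pattern $\Pi$ which contain every arrow of $\mathbf R$ and no arrow of $\mathbf F$. Write $\mathcal E(\Pi)$ when both sets are empty. The knowledge is *consistent* with $\Pi$ if $\mathcal E(\Pi,\mathcal K)$ is nonempty. In that case the *maximally oriented graph* has the adjacencies of $\Pi$, and its arrows are exactly those common to all members of $\mathcal E(\Pi,\mathcal K)$.

### 1.2 PROBLEMS

The rules are easily seen to be sound. Two things remain to be shown.

(A) Without background knowledge, an edge left undirected by the first three rules takes both orientations in $\mathcal E(\Pi)$.

(B) With consistent background knowledge $\mathcal K$, an edge left undirected by all four rules takes both orientations in $\mathcal E(\Pi,\mathcal K)$.

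### 1.3 OVERVIEW OF SOLUTIONS

Fix a member $G$ of the class and a vertex $v$. I change $G$ so that all the edges at $v$ which the rules left undirected point away from $v$. Doing this at either end of an edge solves both problems.

Only the edges within a certain set of ancestors of $v$ need to change. Number these vertices in an order which agrees with $G$, and assign to each the interval running from itself to the last vertex equal or adjacent to it. Two of them turn out to be adjacent exactly when their intervals meet. The graph $G$ takes the intervals as they are met from left to right. The new graph takes them as they are met from right to left. The first three rules ensure that this reflection preserves the pattern, and the fourth ensures that it preserves the background knowledge.

## 2 ORIENTATIONS COMMON TO ALL EXTENSIONS

### 2.1 The orientation rules

Each of Meek's rules replaces an undirected edge $a-b$ by $a\to b$ when the stated configuration is present.

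- R1: $c\to a$, with $c$ and $b$ nonadjacent.
- R2: $a\to c\to b$.
- R3: $a-c\to b$ and $a-d\to b$, with $c$ and $d$ nonadjacent.
- R4: $a-c\to d\to b$, with $a$ adjacent to $d$, and with $c$ and $b$ nonadjacent.

A graph is *closed* under a rule if the rule applies to none of its undirected edges. To *orient according to* $\mathcal K$ is to replace $a-b$ by $a\to b$ whenever $a\to b$ is required or $b\to a$ is forbidden. These steps and the rules may be interleaved in any order.

### 2.2 The reflection procedure

The input is a graph $H$ closed under R1, R2 and R3, a consistent DAG extension $G$ of $H$, and a vertex $v$.

- S1 Let $\mathbf A$ be the set of ancestors of $v$ in $G$. Let $\mathbf U$ consist of $v$ and the vertices reachable from $v$ along undirected edges of $H$ without leaving $\mathbf A$.
- S2 Name the members of $\mathbf U$ by the numbers $1,\dots,n$, so that the arrows of $G$ within $\mathbf U$ go from smaller to larger. For $x\in\mathbf U$, let $\ell(x)$ be the largest member of $\mathbf U$ equal or adjacent to $x$.
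- S3 List $\mathbf U$ by decreasing $\ell$. Among vertices with equal $\ell$, put those $x$ with $x-v$ in $H$ after the others. Break the remaining ties by increasing number.
- S4 Direct each edge within $\mathbf U$ from the earlier to the later vertex of the list, and direct all other edges as in $G$. Call the result $G'$.

For example, let $H$ consist of the triangles $\{1,2,3\}$ and $\{1,3,4\}$ and the edge $4-5$, with $1\to2$ as its only arrow. Let $G$ direct every edge from smaller to larger, and let $v=5$. The values $\ell(1),\dots,\ell(5)$ are $4,3,4,5,5$, so the list is $5,4,1,3,2$. This gives $5\to4$, keeps $1\to2$, and creates no unshielded collider.

### 2.3 Correctness

**Theorem 1 (Soundness)** *If $H$ is obtained from a pattern $\Pi$ by orienting according to $\mathcal K$ and applying any of R1–R4, then every member of $\mathcal E(\Pi,\mathcal K)$ is a consistent DAG extension of $H$.*

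**Theorem 2 (Reflection)** *For $H$, $G$ and $v$ as in Section 2.2, the graph $G'$ is a DAG with the same pattern as $G$, and it contains $v\to x$ whenever $v-x$ is in $H$. If $H$ is also closed under R4, then $G'$ extends $H$.*

**Theorem 3 (Completeness; Meek 1995)** *Closing the pattern of a DAG under R1, R2 and R3 yields the maximally oriented graph for empty background knowledge.*

**Theorem 4 (Completeness with background knowledge; Meek 1995)** *Let $\mathcal K$ be consistent with the pattern $\Pi$ of a DAG. Orienting $\Pi$ according to $\mathcal K$ and closing under R1–R4 yields the maximally oriented graph for $\Pi$ and $\mathcal K$.*

All four theorems are proved in the appendix.

## 3 RELATED TOPICS

### 3.1 Earlier structural results and constructions

The structure recorded in Lemma 2 below is essentially known. Fang et al. (2022, Theorem 1) characterize maximally oriented graphs by conditions on their undirected components. These include chordality, common outside parents, and nested adjacency sets at the two ends of an arrow. Here the facts needed are derived from the rules alone, since maximal orientation is what has to be proved. For a graph already known to be maximally oriented, the existence of an extension which directs all undirected edges at one vertex outward is a case of the local criterion of Fang and He (2020, Theorem 1).

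The closest construction is that of Wienöbst et al. (2021; see also Wienöbst et al. 2023, Section 4). They extend a closed graph one undirected component at a time, by a modified maximum cardinality search. This rests on the theory of that search in chordal graphs (Tarjan and Yannakakis 1984).

The step which removes the need for such a search, or for a join tree, is the restriction to the ancestors of $v$. It leaves an interval graph (Lemma 3), for which the new order can be written down directly. Ordering an interval graph by endpoints is a classical device (see, for example, Olariu 1991). I have not seen it used to prove completeness of the orientation rules.

### 3.2 Chain graphs

Meek's proofs start from his Lemma 1, established by cases on the rule that produced an arrow. It states that in the closure $H$ of a pattern under R1–R3, $x\to y-z$ implies $x\to z$. He deduces from it that $H$ is a chain graph.

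Here that lemma is a consequence. If it failed, Lemma 1(a) below would give $x-z$. By Theorem 3 choose $G$ with $z\to y$, and take $v=y$, so that $x,z\in\mathbf U$. Parts (i) and (ii) of the proof of Theorem 2 do not depend on how ties are broken, so $v$ may be listed first. The resulting DAG has the same pattern and contains $y\to x$, contrary to Theorem 1.

## 4 APPENDIX — PROOFS

**Proof of Theorem 1** — Let $G\in\mathcal E(\Pi,\mathcal K)$. Then $G$ extends $\Pi$ and agrees with each orientation made according to $\mathcal K$. Suppose that $G$ extends the current graph and a rule orients $a\to b$, but $G$ contains $b\to a$. For R2 this is a directed cycle. For R1 it gives the unshielded collider $c\to a\leftarrow b$. For R3 and R4, acyclicity gives the unshielded colliders $c\to a\leftarrow d$ and $c\to a\leftarrow b$ respectively. Each of these colliders uses a currently undirected edge, so it is absent from $\Pi$, a contradiction.

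Thus $G$ extends $H$. Since $H$ extends $\Pi$, all three graphs have the same unshielded colliders. □

The three lemmas use the setting and notation of Section 2.2. Note that $H$ has no directed cycle, because $G$ extends it.

**Lemma 1** *Let $y-z$ be in $H$. The following hold in $H$.*

*(a) If $x\to y$, then $x\to z$ or $x-z$.*

*(b) If $w\to y\leftarrow x$ with $w,x$ nonadjacent, then $w\to z\leftarrow x$.*

*(c) Suppose $H$ is closed under R4. If $w\to x\to y$ with $w,y$ nonadjacent, then $w\to x\to z$ with $w,z$ nonadjacent.*

**Proof** — (a) By R1, $x$ is adjacent to $z$. R2 excludes $z\to x$.

(b) Apply (a) to $w$ and to $x$. If both of their edges to $z$ were undirected, R3 would orient $z\to y$. If exactly one were, R1 would orient it.

(c) We have $w\ne z$, since $z$ is adjacent to $y$, and R1 excludes $w\to z$. If $x-z$, then (a) applied to $w\to x-z$ gives $w-z$, and R4 would orient $z\to y$. Hence $x\to z$ by (a). Now R2 excludes $w-z$, and acyclicity excludes $z\to w$. □

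**Lemma 2**

*(a) A vertex of $\mathbf A\setminus\mathbf U$ which is adjacent to some member of $\mathbf U$ has, in $H$, an arrow into every member of $\mathbf U$.*

*(b) $G$ has no unshielded collider within $\mathbf U$.*

*(c) If $H$ is closed under R4 and contains $w\to x$ with $w,x\in\mathbf U$, then $\ell(w)\ge\ell(x)$.*

**Proof** — Any two members of $\mathbf U$ are joined by an undirected path of $H$ within $\mathbf U$. Each part applies the corresponding part of Lemma 1 repeatedly along such a path.

(a) By S1, every edge between $x\in\mathbf A\setminus\mathbf U$ and $y\in\mathbf U$ is directed in $H$. So if $x\to y$, Lemma 1(a) gives an arrow from $x$ into every member of $\mathbf U$. Suppose instead that $y\to x$. A directed path in $G$ from $x$ to $v$ has an arrow from some $x'\in\mathbf A\setminus\mathbf U$ into $\mathbf U$. By the first case $x'\to y$, which closes a directed cycle in $G$.

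(b) Such a collider $w\to y\leftarrow x$ would also be in $H$. Lemma 1(b), applied along a path from $y$ to $x$, would give $x\to x$.

(c) Let $y=\ell(x)$, so that $w<x\le y$. It suffices to show that $w$ is adjacent to $y$. If not, then $y\ne x$, so $x\to y$ is in $G$, and by R1 it is in $H$. Lemma 1(c), applied along a path from $y$ to $x$, would give $x\to x$. □

**Lemma 3** *We have $v=n$, and for each $t\in\mathbf U$ the set $\mathbf C_t=\{x\in\mathbf U: x\le t\le\ell(x)\}$ is a clique.*

**Proof** — Each $t\in\mathbf U$ other than $v$ has an arrow in $G$ into a member of $\mathbf A$, which lies in $\mathbf U$ by Lemma 2(a). Hence $\ell(t)>t$ for all $t\ne v$, and so $v=n$.

Use downward induction on $t$. Let $x\in\mathbf C_t$ with $x<t$. If $\ell(x)=t$, then $x$ is adjacent to $t$. If $\ell(x)>t$, then $t<n$ and both $x$ and $t$ lie in the clique $\mathbf C_{t+1}$, so again they are adjacent. Thus every member of $\mathbf C_t\setminus\{t\}$ has an arrow into $t$ in $G$. By Lemma 2(b) these members are pairwise adjacent. □

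**Proof of Theorem 2** —

(i) *$G'$ is acyclic.* No arrow of $G$ enters $\mathbf A$ from outside, and by Lemma 2(a) none goes from $\mathbf U$ to $\mathbf A\setminus\mathbf U$. The same holds in $G'$. So a directed cycle of $G'$ lies within $\mathbf U$ or avoids $\mathbf U$. The first is impossible because the arrows there follow the list, and the second because $G$ is acyclic.

(ii) *$G'$ has the pattern of $G$.* Only unshielded colliders which use an edge within $\mathbf U$ can differ between $G$ and $G'$. Such a collider lies wholly in $\mathbf U$, because an outside vertex with an arrow into $\mathbf U$ belongs to $\mathbf A$ and so, by Lemma 2(a), is adjacent to all of $\mathbf U$. By Lemma 2(b), $G$ has none.

Now let $x\to y\leftarrow z$ be in $G'$ with $x,y,z\in\mathbf U$, and put $t=\ell(y)$. Then $x,z\le t$ because both are adjacent to $y$. Also $\ell(x),\ell(z)\ge t$ because both are listed before $y$. Hence $x,z\in\mathbf C_t$, and they are adjacent by Lemma 3. So $G'$ has none either.

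(iii) *If $v-x$ is in $H$, then $v\to x$ is in $G'$.* If $x\notin\mathbf A$, then $v\to x$ is in $G$ and is unchanged. Otherwise $x\in\mathbf U$ and $\ell(x)=n=\ell(v)$, so S3 lists $v$ before $x$.

(iv) *If $H$ is closed under R4, then $G'$ extends $H$.* Only an arrow $w\to x$ of $H$ within $\mathbf U$ could be reversed. We have $w<x$ and, by Lemma 2(c), $\ell(w)\ge\ell(x)$. So a reversal requires that $\ell(w)=\ell(x)$, that $w-v$ is in $H$, and that $x-v$ is not. In that case $\ell(x)=\ell(w)=v$, and $x\neq v$ because $w\to x$ is directed. Thus $x$ and $v$ are joined by an arrow of $H$, which is $x\to v$ since $v=n$. But then R2 applies to $w\to x\to v$ and $w-v$, a contradiction. □

**Proof of Theorems 3 and 4** — Let $H$ be the resulting graph, taking $\mathcal K$ to be empty for Theorem 3. By Theorem 1, every arrow of $H$ is common to all members of $\mathcal E(\Pi,\mathcal K)$, and any member $G$ is a consistent DAG extension of $H$.

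Let $a-b$ be in $H$. Theorem 2 with $v=a$ gives a DAG $G'$ with pattern $\Pi$ which contains $a\to b$. In the case of Theorem 3 this already means that $G'\in\mathcal E(\Pi)$. In the case of Theorem 4, $G'$ also extends $H$. Since $H$ contains every required arrow, and the reverse of every forbidden arrow between adjacent vertices, $G'\in\mathcal E(\Pi,\mathcal K)$. Taking $v=b$ likewise gives a member containing $b\to a$. Hence the arrows of $H$ are exactly those common to all members. □
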